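\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage[linewidth=1pt]{mdframed}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cl}{\overline{\Gamma^{\cap}}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\meet}{\,|\,}
\newcommand{\suf}{{\ast}}
\newcommand{\zero}{\mathbb{O}}
\newcommand{\one}{\mathds{1}}

\title{Summing a generalized pattern-based energy over a semiring\\ with a finite automaton}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized pattern-based energy charges a word over a domain $D$ whenever one of its segments satisfies a predicate from a language $\Gamma$. Takhanov (2023) proved that, for words of length $n$, the partition function of such an energy over a commutative semiring can be computed in $\bigO(n|\Gamma^\ast|^2)$ operations, and in $\bigO(n|D|^2|\cl|^2)$ operations if all predicates are Cartesian products. Here $\cl\subseteq\Gamma^\ast$ are two closures of $\Gamma$.

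We give a short proof of this theorem. The sets of predicates matched by the end of a word are the states of a deterministic automaton. There are no more states than predicates in the closure, so the forward algorithm finishes the proof.

The same count of states yields Takhanov's two bounds for non-positive weights. For Cartesian products of arity at most $l_{\max}$ it gives $\bigO(n|\cl|\cdot|D|\cdot l_{\max})$ operations over any commutative semiring, which improves both earlier bounds for such languages.
\end{abstract}

\section{Introduction}

In a valued constraint satisfaction problem (VCSP)~\cite{Schiex}, variables take values in a finite domain $D$, and one minimizes a sum of cost functions, each depending on a tuple of variables. The problem is NP-hard, so one restricts the cost functions or the tuples to which they apply. Here the variables $x_1,\dots,x_n$ are placed on a line, every tuple is a segment $x_{i:j}=x_i\cdots x_j$, and every cost function is a multiple of the indicator of a predicate from a fixed language $\Gamma$. This gives the \emph{generalized pattern-based energy}
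\begin{equation}\label{eq:energy}
E(x)=\sum_{\varrho\in\Gamma}\ \sum_{s=\|\varrho\|}^{n} c^\varrho_s\cdot[x_{s-\|\varrho\|+1:s}\in\varrho],
\end{equation}
where $\|\varrho\|$ is the arity of $\varrho$ and $[\cdot]$ is the Iverson bracket. Minimizing $E$ and computing $\sum_x e^{-E(x)}$ are two instances of one summation problem over a commutative semiring.

If each predicate consists of a single word, both tasks have efficient algorithms~\cite{Ye,KT}. A general predicate, however, may contain exponentially many words. This happens even for a \emph{simple} language, one whose predicates are Cartesian products of subsets of $D$. Takhanov~\cite{Takhanov} introduced two closures $\cl\subseteq\Gamma^\ast$ of the language and bounded the complexity by their sizes. The main theorem of that paper~\cite[Theorem~8]{Takhanov} states that the summation takes $\bigO(n|\Gamma^\ast|^2)$ semiring operations, and $\bigO(n|D|^2|\cl|^2)$ operations if $\Gamma$ is simple.

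Our aim is a simpler proof. Call the set of predicates of the closure that are satisfied by a suffix of $x$ the \emph{trace} of $x$. A trace is determined by the intersection of its members, so there are at most as many traces as predicates. Moreover, the trace of $xa$ is determined by the trace of $x$ and the letter $a$. Hence it suffices to keep one partial sum per trace. With $l_{\max}=\max_{\varrho\in\Gamma}\|\varrho\|$, we obtain the following bounds.
\begin{itemize}
\item Summation over a commutative semiring takes $\bigO(n|\Gamma^\ast|(|D|+|\Gamma|))$ operations, and $\bigO(n|\cl|(|D|+|\Gamma|))$ operations if $\Gamma$ is simple (Theorem~\ref{th:main}). This contains the main theorem of~\cite{Takhanov}.
\item Minimization with non-positive weights takes $\bigO(n|\cl|^2)$ operations for every $\Gamma$ (Theorem~\ref{th:negcost}).
\item For a simple language, summation over a commutative semiring also takes $\bigO(n|\cl|\cdot|D|\cdot l_{\max})$ operations (Theorem~\ref{th:fast}). The earlier bound linear in $|\cl|$ had $l_{\max}^2$ in place of $l_{\max}$ and covered only minimization with non-positive weights.
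\end{itemize}
The whole proof of the main theorem consists of Lemmas~\ref{lem:count} and~\ref{lem:step} and the induction in Section~\ref{sec:general}. Sections~\ref{sec:negative} and~\ref{sec:weights} serve only the other two bounds. No proof relies on an outside result.

\section{Related work}

For patterns that are single words, inference algorithms were given by Ye et al.~\cite{Ye} and improved by Kolmogorov and Takhanov~\cite{KT}. Non-positive weights were treated by Komodakis and Paragios~\cite{Komodakis}. The algorithms of~\cite{Ye,KT} group partial labelings by their longest suffix that is a prefix of a pattern, as the Aho--Corasick automaton does~\cite{AC}. Vieira, Cotterell and Eisner~\cite{Vieira} describe such models explicitly as automata.

\subsection{A connection with finite automata}

The tools we use are classical: the subset construction~\cite{RS}, quotients of a language by a letter~\cite{Brzozowski}, and the forward algorithm~\cite{Rabiner}. For Cartesian products, our transition rule is essentially the update of Baeza-Yates and Gonnet~\cite{BYG} for patterns with character classes. Marschall et al.~\cite{Marschall} apply the subset construction to such patterns in order to compute pattern statistics. Papay, Klinger and Pad\'o~\cite{Papay} handle conditional random fields with regular patterns by running the forward algorithm on a product automaton whose states are labeled by the matching patterns. Their general bound on the number of states is exponential in the number of patterns.

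Thus the reduction to an automaton is known. What we add is that the closures of~\cite{Takhanov} directly supply such an automaton and bound its size.

The computation in Section~\ref{sec:weights} is an adaptation of the fast zeta transform on lattices due to Bj\"orklund et al.~\cite{Bjorklund}. We derive it from Lemma~\ref{lem:count}.

\subsection{Comparison with the original proof}

The only earlier proof of the main theorem that we know is the one in~\cite{Takhanov}. It groups words into the same classes as we do for $\Gamma^\ast$, and the predicate $\mu$ of Lemma~\ref{lem:count} occurs in it as $\beta_x$. That proof fixes a class and describes the words obtained by \emph{deleting} the last letter. This requires the Hasse diagram of $\Gamma^\ast$, a factorization lemma, and a decomposition of the resulting set into disjoint classes. The simple case then needs a structure theorem relating $\Gamma^\ast$ to $\cl$.

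We \emph{append} a letter instead. A class is then mapped into a single class, and none of these steps is needed. In the simple case we do not use $\Gamma^\ast$ at all.

Table~\ref{tab:bounds} lists the four bounds stated in the introduction and the table of~\cite{Takhanov}, next to ours. The two bounds for non-positive weights are reached there through estimates in terms of the number of edges of a Hasse diagram. We neither use nor reprove those intermediate estimates.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
Task & Takhanov~\cite{Takhanov} & This paper\\
\hline
semiring, general $\Gamma$ & $\bigO(n|\Gamma^\ast|^2)$ & $\bigO(n|\Gamma^\ast|(|D|+|\Gamma|))$\\
\hline
semiring, simple $\Gamma$ & $\bigO(n|D|^2|\cl|^2)$ & $\bigO(n|\cl|\min\{|D|+|\Gamma|,\,|D|\,l_{\max}\})$\\
\hline
minimum, $c\le 0$, simple $\Gamma$ & $\bigO(n|\cl|\cdot|D|\,l_{\max}^2)$ & as in the previous row\\
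\hline
minimum, $c\le 0$, general $\Gamma$ & $\bigO(n|\cl|^2)$ & $\bigO(n|\cl|^2)$\\
\hline
\end{tabular}
\caption{Numbers of operations.}\label{tab:bounds}
\end{table}

\section{Generalized pattern-based potentials}

A predicate of arity $k$ is a set $\varrho\subseteq D^k$. The empty word is $\lambda$, and $\varepsilon=\{\lambda\}$ is the nonempty predicate of arity $0$. We write $\suf\varrho$ for the set of words that have a suffix in $\varrho$.

The language $\Gamma$ is a finite nonempty set of nonempty predicates of positive arity. Empty and nullary predicates can be discarded, since their contribution does not depend on $x$. Let $\mathcal R=(R,\oplus,\otimes)$ be a commutative semiring with zero $\zero$ and unit $\one$.

\begin{mdframed}
The problem $PPSS(\Gamma,\mathcal R)$.

\textbf{Instance}: a number $n\ge 1$ and weights $c^\varrho_s\in R$ for $\varrho\in\Gamma$ and $\|\varrho\|\le s\le n$.

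\textbf{Solution}: the value $Z=\bigoplus_{x\in D^n}F(x)$, where for a word $x$ of length at most $n$
\begin{equation}\label{eq:F}
F(x)=\bigotimes_{s=1}^{|x|}\ \bigotimes_{\varrho\in\Gamma:\ x_{1:s}\in\suf\varrho}c^\varrho_s .
\end{equation}
\end{mdframed}

Our $c^\varrho_s$ is the weight $c^\varrho_{s-\|\varrho\|+1,s}$ of~\cite{Takhanov}. We put $c^\varrho_s=\one$ if $\varrho\notin\Gamma$ or $s<\|\varrho\|$.

\begin{remark}
Over $(\mathbb Q\cup\{+\infty\},\min,+)$ we have $F=E$ on $D^n$, and $Z$ is the minimum of~\eqref{eq:energy}. This task is denoted by $PPM(\Gamma)$. Over $(\mathbb R,+,\times)$, with weights $e^{-c^\varrho_s}$, we get $Z=\sum_xe^{-E(x)}$.
\end{remark}

As in~\cite{Takhanov}, complexity is the number of operations $\oplus$ and $\otimes$. Tables that depend only on the fixed language $\Gamma$ are prepared in advance.

\section{Closures of the constraint language $\Gamma$}

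For predicates $\alpha,\beta$, let $\alpha\meet\beta$ consist of the words of length $\max\{\|\alpha\|,\|\beta\|\}$ in $\suf\alpha\cap\suf\beta$. Then
\begin{equation}\label{eq:meet}
\suf(\alpha\meet\beta)=\suf\alpha\cap\suf\beta .
\end{equation}
Let $\varrho^-$ be obtained by deleting the last letter of every word of $\varrho$. By convention, $\varepsilon^-=\varepsilon$, $\emptyset^-=\emptyset$ and $\alpha\meet\emptyset=\emptyset$.

\begin{definition}[\cite{Takhanov}]
A finite set of predicates $\Pi\supseteq\Gamma$ is \emph{closed} if $\alpha,\beta\in\Pi$ implies $\alpha\meet\beta\in\Pi$ and $\alpha^-\in\Pi$. The least closed set is $\cl$. The least closed set that also contains $\varrho^-\times\{a\}$ for each of its members $\varrho$ of positive arity and each $a\in D$ is $\Gamma^\ast$.
\end{definition}

None of these operations produces an arity above $l_{\max}$. Deleting letters from a member of $\Gamma$ shows that every closed set contains $\varepsilon$ and a nonempty unary predicate. Hence $\Gamma^\ast$ contains all singletons $\{a\}$, $a\in D$, and $|D|\le|\Gamma^\ast|$. Both $\alpha\meet\beta$ and $\alpha^-$ are Cartesian products if $\alpha$ and $\beta$ are, so $\cl$ is simple if $\Gamma$ is.

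\begin{definition}
The \emph{trace} of a word $x$ on a set of predicates $\Delta$ is $\Delta(x)=\{\varrho\in\Delta: x\in\suf\varrho\}$. The set of all nonempty traces on $\Delta$ is denoted by $Q[\Delta]$.
\end{definition}

\begin{lemma}\label{lem:count}
Let $\Delta$ be a finite set of predicates such that $\alpha\meet\beta\in\Delta\cup\{\emptyset\}$ for all $\alpha,\beta\in\Delta$. Then every $S\in Q[\Delta]$ has a member $\mu_S$ with $S=\{\varrho\in\Delta:\suf\mu_S\subseteq\suf\varrho\}$. In particular, $|Q[\Delta]|\le|\Delta|$.
\end{lemma}
\begin{proof}
Let $S=\Delta(x)$. By~\eqref{eq:meet}, $S$ is closed under $\meet$. Combining all its members by $\meet$ gives $\mu_S\in S$ with $\suf\mu_S\subseteq\suf\varrho$ for all $\varrho\in S$. Conversely, $\suf\mu_S\subseteq\suf\varrho$ implies $x\in\suf\varrho$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\Pi$ be a closed set that is simple or contains all singletons $\{a\}$, $a\in D$. Then there is a map $\delta:Q[\Pi]\times D\to Q[\Pi]$ with $\Pi(xa)=\delta(\Pi(x),a)$ for all words $x$ and letters $a$.
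\end{lemma}
\begin{proof}
Every trace contains $\varepsilon$, and none contains $\emptyset$. For any other $\varrho\in\Pi$ put $\varrho/a=\{y:ya\in\varrho\}$, so that
\[
xa\in\suf\varrho\iff x\in\suf(\varrho/a).
\]
If $\varrho$ is a Cartesian product, then $\varrho/a$ is $\varrho^-$ or $\emptyset$. If $\{a\}\in\Pi$, we use $\varrho/a=(\varrho\meet\{a\})^-$. In both cases $\varrho/a\in\Pi\cup\{\emptyset\}$. Therefore $\varrho\in\Pi(xa)$ if and only if $\varrho/a\in\Pi(x)$.
\end{proof}

For a finite set of predicates $S$ define $\phi_s(S)=\bigotimes_{\varrho\in S}c^\varrho_s$. Only members of $\Gamma$ contribute, so one such value costs at most $|\Gamma|$ multiplications. For a closed set $\Pi$ we have $\Pi(\lambda)=\{\varepsilon\}$, and~\eqref{eq:F} becomes
\begin{equation}\label{eq:Fphi}
F(x)=\bigotimes_{s=1}^{|x|}\phi_s(\Pi(x_{1:s})).
\end{equation}

For simple languages the values $\phi_s$ can share work. The next theorem, proved in Section~\ref{sec:weights}, is not needed for the main theorem.

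\begin{theorem}\label{th:weights}
Let $\Gamma$ be simple. For each $s$, all values $\phi_s(S)$, $S\in Q[\cl]$, can be computed with at most $(|D|+1)\,l_{\max}\,|\cl|$ multiplications in total.
\end{theorem}

\section{Algorithm for $PPM(\Gamma)$ with non-positive weights}\label{sec:negative}

In this section $\Gamma$ is arbitrary, $\Pi=\cl$, and the semiring is $(\mathbb Q\cup\{+\infty\},\min,+)$. Lemma~\ref{lem:step} may not apply. However, as in~\cite{Komodakis,Takhanov}, overlooking a match can only overestimate the energy when the weights are non-positive.

For $S,T\in Q[\Pi]$ write $S\to T$ if $\mu_T^-\in S$, with $\mu_T$ from Lemma~\ref{lem:count}. A \emph{walk} is a sequence $\{\varepsilon\}=S_0\to S_1\to\dots\to S_n$, and its \emph{cost} is $\sum_{s=1}^n\phi_s(S_s)$.

\begin{theorem}\label{th:walk}
If all weights are non-positive, then $\min_{x\in D^n}F(x)$ is the least cost of a walk.
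\end{theorem}
\begin{proof}
Given $x\in D^n$, put $S_s=\Pi(x_{1:s})$. From $x_{1:s}\in\suf\mu_{S_s}$ we get $x_{1:s-1}\in\suf(\mu_{S_s}^-)$, that is, $S_{s-1}\to S_s$. By~\eqref{eq:Fphi}, this walk costs $F(x)$.

Given a walk, we choose letters one at a time so that $S_s\subseteq\Pi(x_{1:s})$, which holds for $s=0$. Let $\mu=\mu_{S_s}$. Since $\mu^-\in S_{s-1}\subseteq\Pi(x_{1:s-1})$, the word $x_{1:s-1}$ ends with a word of $\mu^-$. Some letter $x_s$ therefore gives $x_{1:s}\in\suf\mu$ (any letter does if $\mu=\varepsilon$), and then $S_s\subseteq\Pi(x_{1:s})$ by Lemma~\ref{lem:count}. As the weights are non-positive, $\phi_s(\Pi(x_{1:s}))\le\phi_s(S_s)$ for all $s$. So $F(x)$ is at most the cost of the walk.
\end{proof}

Algorithm~\ref{alg:min} is the usual shortest-path recursion for walks. Back pointers give an optimal walk, and the proof above turns it into an optimal word.

\begin{algorithm}[ht]
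\caption{Minimization with non-positive weights}\label{alg:min}
\begin{algorithmic}[1]
\State Put $W_0(\{\varepsilon\}):=0$, and $W_0(S):=+\infty$ for all other $S\in Q[\Pi]$.
\State For $s=1,\dots,n$ and $T\in Q[\Pi]$, put $W_s(T):=\phi_s(T)+\min_{S:\,S\to T}W_{s-1}(S)$.
\State Return $\min_{T}W_n(T)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:negcost}
For every $\Gamma$, the problem $PPM(\Gamma)$ with non-positive weights can be solved in $\bigO(n|\cl|^2)$ operations.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:count}, Algorithm~\ref{alg:min} updates at most $n|\Pi|$ values. Each update takes $\bigO(|\Gamma|+|\Pi|)=\bigO(|\Pi|)$ operations.
\end{proof}

\section{Algorithm for $PPSS(\Gamma,\mathcal R)$}\label{sec:general}

Let $\Pi$ and $\delta$ be as in Lemma~\ref{lem:step}. Algorithm~\ref{alg:sum} is the forward algorithm for the automaton with states $Q[\Pi]$ and transitions $\delta$.

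\begin{algorithm}[ht]
\caption{Summation over a semiring}\label{alg:sum}
\begin{algorithmic}[1]
\State Put $M_0(\{\varepsilon\}):=\one$, and $M_0(S):=\zero$ for all other $S\in Q[\Pi]$.
\State For $s=1,\dots,n$ and $T\in Q[\Pi]$, put
\[
M_s(T):=\phi_s(T)\otimes\bigoplus_{(S,a):\ \delta(S,a)=T}M_{s-1}(S).
\]
\State Return $\bigoplus_{T}M_n(T)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:forward}
Algorithm~\ref{alg:sum} returns $Z$ and uses $\bigO(n|\Pi|(|D|+|\Gamma|))$ operations.
\end{theorem}
\begin{proof}
We show by induction that $M_s(T)$ is the sum of $F$ over the words of length $s$ with trace $T$. This holds for $s=0$. For $s\ge1$, equation~\eqref{eq:Fphi} gives $F(xa)=\phi_s(\Pi(xa))\otimes F(x)$ for $x\in D^{s-1}$. Hence, by Lemma~\ref{lem:step},
\[
\bigoplus_{xa\in D^s:\ \Pi(xa)=T}F(xa)
=\phi_s(T)\otimes\bigoplus_{(S,a):\ \delta(S,a)=T}\ \ \bigoplus_{x\in D^{s-1}:\ \Pi(x)=S}F(x)
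=M_s(T).
\]
Summing over $T$ for $s=n$ gives $Z$.

By Lemma~\ref{lem:count} there are at most $|\Pi|$ states. For each $s$, every pair $(S,a)$ occurs in exactly one sum, and every $T$ needs one further multiplication. This makes at most $(|D|+1)|\Pi|$ operations. The values $\phi_s(T)$ take at most $|\Gamma||\Pi|$ more.
\end{proof}

The main theorem follows by choosing $\Pi$.

\begin{theorem}\label{th:main}
For every language $\Gamma$ and every commutative semiring $\mathcal R$, the problem $PPSS(\Gamma,\mathcal R)$ can be solved in
\[
\bigO\big(n|\Gamma^\ast|(|D|+|\Gamma|)\big)\subseteq\bigO\big(n|\Gamma^\ast|^2\big)
\]
operations. If $\Gamma$ is simple, it can be solved in
\[
\bigO\big(n|\cl|(|D|+|\Gamma|)\big)\subseteq\bigO\big(n|D|^2|\cl|^2\big)
\]
operations.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{th:forward} to $\Pi=\Gamma^\ast$, which contains all singletons, or to $\Pi=\cl$, which is simple if $\Gamma$ is. The inclusions follow from $|D|\le|\Gamma^\ast|$ and $|\Gamma|\le|\cl|\le|\Gamma^\ast|$.
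\end{proof}

\begin{theorem}\label{th:fast}
If $\Gamma$ is simple, then $PPSS(\Gamma,\mathcal R)$ can be solved in $\bigO(n|\cl|\cdot|D|\cdot l_{\max})$ operations. In particular, so can $PPM(\Gamma)$ with weights of any sign.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:sum} with $\Pi=\cl$, computing the values $\phi_s$ by Theorem~\ref{th:weights}.
\end{proof}

\begin{remark}
For $PPM(\Gamma)$, storing a best pair $(S,a)$ for each $s$ and $T$ recovers a minimizing word.
\end{remark}

\section{A bound on the cost of the weights $\phi_s$}\label{sec:weights}

We split the closure into smaller and smaller blocks and apply Lemma~\ref{lem:count} to each block. The encoding of products by bits is taken from~\cite[Lemma~3]{Takhanov}, and the order of computation follows~\cite{Bjorklund}.

\begin{proof}[Proof of Theorem~\ref{th:weights}]
Let $\Pi=\cl$ and $m=|D|\,l_{\max}$. Encode a nonempty predicate $\Omega_1\times\dots\times\Omega_k\in\Pi$ by the $m$ bits $[i\le k\text{ and }a\in\Omega_i]$, where the pairs $(i,a)\in\{1,\dots,l_{\max}\}\times D$ are listed in a fixed order. The code determines the predicate. For $0\le t\le m$, partition the nonempty members of $\Pi$ into \emph{$t$-blocks} according to their arity and their first $t$ bits.

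If $\alpha,\beta$ have the same arity, then $\alpha\meet\beta=\alpha\cap\beta\in\Pi$. When this intersection is nonempty, its code is the bitwise conjunction of the two codes. So every block satisfies the hypothesis of Lemma~\ref{lem:count}. Let $Q_t$ be the union of the sets $Q[\Delta]$ over all $t$-blocks $\Delta$. The blocks are disjoint, so $|Q_t|\le|\Pi|$.

We compute $\phi_s$ on $Q_m,Q_{m-1},\dots,Q_0$ in turn. Members of $Q_m$ have the form $\{\varrho\}$, and $\phi_s(\{\varrho\})=c^\varrho_s$ is given. For $t<m$, a $t$-block is a disjoint union of at most two $(t+1)$-blocks. Hence each member of $Q_t$ is a disjoint union of at most two members of $Q_{t+1}$ and costs at most one multiplication. Finally, each of the at most $|\Pi|$ members of $Q[\Pi]$ is a disjoint union of at most $l_{\max}+1$ members of $Q_0$, one for each arity that occurs. The total is at most $(m+l_{\max})|\Pi|$ multiplications.
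\end{proof}

\section{Examples}

\begin{example}
Let $D=\{1,2,3\}$, and write products as words, so that $1D2=\{1\}\times D\times\{2\}$. For $\Gamma=\{1D2\}$ we have $\cl=\{\emptyset,\varepsilon,1,1D,11,1D2,112\}$. There are six traces. Naming each trace $S$ by $\mu_S$, the map $\delta$ is as follows.
\[
\begin{array}{c|l|ccc}
\mu_S & S & a=1 & a=2 & a=3\\
\hline
\varepsilon & \{\varepsilon\} & 1 & \varepsilon & \varepsilon\\
1 & \{\varepsilon,1\} & 11 & 1D & 1D\\
1D & \{\varepsilon,1D\} & 1 & 1D2 & \varepsilon\\
11 & \{\varepsilon,1,1D,11\} & 11 & 112 & 1D\\
1D2 & \{\varepsilon,1D2\} & 1 & \varepsilon & \varepsilon\\
112 & \{\varepsilon,1D,1D2,112\} & 1 & 1D2 & \varepsilon
\end{array}
\]
The weight $c^{1D2}_s$ is charged when step $s$ enters one of the last two states.
\end{example}

\begin{example}
Theorem~\ref{th:forward} also applies to the growth and decline patterns in the last example of~\cite{Takhanov}. Let $\mathcal J$ be a partition of $D^2$, and let $P\ni\lambda$ be a finite prefix-closed set of words over $\mathcal J$. For $w=w_1\cdots w_k\in P$ and $W\subseteq D$ put
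\[
\varrho_{w,W}=\{x\in D^{k+1}:(x_i,x_{i+1})\in w_i\text{ for all }i\le k,\ x_{k+1}\in W\},
\]
and let $\Gamma$ consist of the nonempty predicates of this form.

The set $\Pi=\Gamma\cup\{\varepsilon,\emptyset\}$ is closed. Indeed, for $k\ge1$ we have $\varrho_{w,W}^-=\varrho_{w_1\cdots w_{k-1},W'}$, where $W'=\{b:(b,a)\in w_k\text{ for some }a\in W\}$. For $|v|\le|w|$, the predicate $\varrho_{w,W}\meet\varrho_{v,V}$ equals $\varrho_{w,W\cap V}$ if $v$ is a suffix of $w$, and is empty otherwise. Moreover, $\Gamma$ contains every singleton $\{a\}=\varrho_{\lambda,\{a\}}$. So Algorithm~\ref{alg:sum} takes $\bigO(n|\Gamma|^2)$ operations over any commutative semiring. In~\cite{Takhanov} this bound is obtained for minimization with non-positive weights.
\end{example}

\section{Conclusions}

The complexity of generalized pattern-based energies is explained by two properties of the closure. Being closed under intersection makes the traces few, and being closed under nonempty quotients by a letter makes them evolve deterministically. Together they reduce the partition function to the forward algorithm. The first property, with closure under prefixes, also handles non-positive weights. Applied to blocks of a simple language, it gives a bound linear in $|\cl|$ over every commutative semiring.

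\end{document}
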